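# Symmetry breaking separates the two adaptive kernel limits of deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-learning networks have two adaptive kernel limits. Sending the time of noisy training to infinity before the width gives a Bayesian predictor (aNBK). Sending the width to infinity first, under gradient flow with weight decay, gives the adaptive neural tangent kernel predictor (aNTK). Both have been described by deterministic kernels, which inherit every symmetry of the training set. We show that this restricts what can be learned.

Fix any depth with at least two hidden layers. We give an explicit symmetric task, indexed by a prime $q$, whose label is computed by a network of size and norm $\mathrm{poly}(q)$. Training samples are fully augmented by the symmetry. For ReLU and leaky ReLU, a wide network with invariant kernels must move a distance $q^{\Omega(\log\log q)}$ from its initialization to compute the label. At polynomial hyperparameters, and for negative slopes up to $1-1/q$, the Bayesian posterior learns the task from one example, and its kernels have no deterministic limit. For negative slopes between $1-1/\log q$ and $1-1/q$, any deterministic infinite-width limit of gradient flow stays at trivial test error with up to $q^{\Omega(\log\log q)}$ examples. This holds for every feature learning strength, weight decay and training time, including convergence. The gap is superpolynomial in the size of the target, and the inputs also carry high-dimensional nuisance coordinates.

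## 1. Introduction

Infinite-width limits turn neural networks into objects that can be analyzed. In the rich regime, Lauditi, Bordelon & Pehlevan (2025) found two limits in which a trained network is a kernel machine with a data-dependent kernel. The aNBK comes from the saddle point of a Bayesian action. The aNTK comes from the late-time behavior of dynamical mean field theory (DMFT) with weight decay. Part of their motivation is the prospect that solving for these kernels yields the best instance of a given architecture.

This raises two questions. Do the two limits generalize comparably once their hyperparameters are tuned? And is anything lost by describing a deep network with deterministic kernels?

Lower bounds on training time do not answer the first question. Both predictors are defined at convergence. With small weight decay a network can memorize its sample and then reorganize for an arbitrarily long time, as it does in grokking. A lower bound on sample size needs a property that survives the entire trajectory.

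Our starting point is that determinism supplies such a property. If the training set has a symmetry, deterministic kernels are invariant under it in every layer and at every time. This is much stronger than invariance of the predictor, because it also constrains how the predictor is computed. Our contributions, for a fixed number $L\ge2$ of hidden layers, are the following.

1. We construct a target of polynomial size that ReLU and leaky ReLU networks with invariant kernels can compute only at superpolynomial norm, whatever their width (Theorem 1).
2. We show that the Bayesian posterior, at suitable polynomial hyperparameters and with negative slope at most $1-1/q$, learns this target from one augmented example. It does so by breaking the symmetry, so its kernels do not concentrate (Theorem 2).
3. For weakly nonlinear leaky ReLU, we show that gradient flow fails to generalize from superpolynomially many augmented examples for as long as it stays symmetric (Theorem 3). Hence the aNTK, whenever the deterministic limit defining it exists, fails for all hyperparameters (Corollary 4).

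### 1.1 Related works

**Adaptive kernels.** Deterministic kernel dynamics in the maximal update parameterization ($\mu$P) are due to Yang & Hu (2021) and Bordelon & Pehlevan (2022). On the Bayesian side, Vaintrob & Hänni (2026) show for bounded activations that mean-field posteriors learn exactly the targets of polynomial-size networks. They allow mixtures of saddle points and make no claim about training algorithms. The learning half of Theorem 2 is a simple result of this type, and our treatment of weak kernel modes as noise resembles their active/lazy split. Van Meegen & Sompolinsky (2024) find breaking of the neuron permutation symmetry, which kernels do not detect.

**Symmetry and gradient training.** With one hidden layer the mean-field problem is convex, so symmetric solutions lose nothing (Maass & Fontbona, 2024), and gradient flow has conditional global optimality guarantees (Chizat & Bach, 2018). Abbe & Boix-Adserà (2022) derive limitations from equivariance for a bounded number of noisy gradient steps. Sample bounds based on equivariance of the predictor (Ng, 2004) apply to the posterior too, so they cannot separate the two limits. Vardi, Shamir & Srebro (2022) show that gradient flow need not maximize the margin. We know of no earlier superpolynomial sample separation between the two limits that holds at convergence for all hyperparameters of gradient flow.

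**Symmetric computation.** Lower bounds for symmetric circuits (Anderson & Dawar, 2017) count gates. They do not apply at infinite width, where a whole orbit of neurons is free. We use instead the eigenvalue multiplicity argument for quasirandom groups (Gowers, 2008), the Cauchy–Schwarz method of Babai, Nisan & Szegedy (1992), and the mixing of interleaved products (Gowers & Viola, 2019; Derksen & Viola, 2024). Lemma A.1 is their mixing bound, reproved in the form we need.

## 2. Preliminaries

**Network.** We use the $\mu$P network of Lauditi et al., with the factors $N^{-1/2}$ absorbed into the weights $\theta=(W_0,\dots,W_L)$:
$$a^0=x,\qquad h^{\ell+1}=W_\ell a^\ell,\qquad a^\ell=\phi(h^\ell)\in\mathbb R^N,\qquad F=W_La^L,\qquad f=F/\gamma .$$
Here $\gamma>0$ is the feature learning strength, their $\gamma_0$. The activation is $\phi(h)=h+\sigma\max(-h,0)$ with $\sigma\in(0,1]$, so $\sigma=1$ is ReLU. The output is homogeneous of degree $\kappa=L+1$ in $\theta$. The feature kernels are $\Phi^\ell(x,x')=a^\ell(x)\cdot a^\ell(x')$.

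The prior and initialization $\Pi$ has independent $\mathcal N(0,1/N)$ entries. We write $|\cdot|$ for Euclidean and Frobenius norms and $\langle\cdot\rangle$ for the training average. The loss is $\mathcal L=\frac12\langle(y-f)^2\rangle$.

**Task.** Let $q$ be prime, $\Gamma=\mathrm{SL}_2(\mathbb F_q)$ and $n=\lfloor\log_2q\rfloor$. An input consists of a *signal* $s\in\Gamma^n$ and a *tag* $z\in\{\pm e_1,\dots,\pm e_m\}$. It is encoded as
$$x(s,z)=\big(n^{-1/2}(e_{s_1},\dots,e_{s_n}),\ \zeta z\big),$$
with one-hot vectors $e_{s_i}\in\mathbb R^\Gamma$ and an amplitude $\zeta\le1$. Let $\mathcal X$ be the finite set of all such inputs.

Under the data distribution, $s$ is uniform among the tuples with $s_1\cdots s_n=\pm I$, and the label $y(s)$ is this sign. The tag is uniform and independent of $s$. We write $\mathbb E_s$ for the average over such signals.

**Symmetries.** The *gauge group* $\Gamma^{n-1}$ acts by $s_i\mapsto g_{i-1}^{-1}s_ig_i$, where $g_0=g_n=I$. Its orbits are the fibers of the product $s_1\cdots s_n$. The *flip* $(s_1,z)\mapsto(-s_1,-z)$ reverses the label. Both act orthogonally on the encoded inputs.

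We draw $P$ independent examples and augment them with all these transformations. Let $z_\mu$ be the tag of example $\mu$ multiplied by its label. The training set is then
$$\{(s,\ y(s)z_\mu):\ s_1\cdots s_n=\pm I,\ \mu\le P\}.\tag{1}$$

Kernels are *$\eta$-invariant* under a group if $|\Phi^\ell(gx,gx')-\Phi^\ell(x,x')|\le\eta$ for all $\ell$, all group elements $g$ and all $x,x'\in\mathcal X$.

Throughout, $L\ge2$ is fixed and $q$ is large in terms of $L$. Constants $c,C>0$ depend only on $L$. The width tends to infinity with everything else fixed.

## 3. Symmetry in the adaptive kernel limits

| | aNBK | aNTK |
|---|---|---|
| Order of limits | $\lim_{N\to\infty}\lim_{t\to\infty}$, with noise | $\lim_{t\to\infty}\lim_{N\to\infty}$, no noise |
| Kernels | break the symmetry | invariant |
| Hyperparameters | one polynomial choice | all |
| Augmented examples needed | $1$ | $q^{\Omega(\log\log q)}$ |

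*Table 1. The two limits on our task, for $1/q\le\sigma\le1/\log q$. The right column assumes that the deterministic limit defining the aNTK exists.*

### 3.1 Invariant kernels

**Theorem 1.** *There is $c_0=c_0(L)>0$ such that the following holds with $\varepsilon=q^{-c_0\log\log q}$. For any $\sigma\in(0,1]$, $\zeta\le1$ and $m$, there are $\eta_0>0$, independent of $N$, and sets $\mathcal G_N$ with $\Pi(\mathcal G_N)\to1$, with this property.*

*Let $\theta_0\in\mathcal G_N$, $\alpha\in[0,1]$, $r\ge1$ and $|\theta-\alpha\theta_0|\le r$. If the kernels of $\theta$ are $\eta_0$-invariant under the gauge group, then for every tag $z$ and layer $\ell$,*
$$|\mathbb E_s\,y(s)a^\ell(s,z)|\le\varepsilon r^\ell,\qquad |\mathbb E_s\,y(s)F(s,z)|\le\varepsilon r^{\kappa}.$$

The case $\alpha=0$, after rescaling and padding with zeros, covers ordinary networks of any width. If their kernels are invariant, then $|\mathbb E_s\,yF|\le C\varepsilon\prod_\ell|W_\ell|$.

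Without invariance, the label is computed exactly with $\prod_\ell|W_\ell|\le B$, where $B=q^{C}$ works for all $\sigma\ge1/q$ (Lemma B.1).

*Proof sketch.* An invariant kernel of bounded trace has tiny eigenvalues on high-dimensional representations. Learned weights cannot read these modes, and the random weights turn them into noise. The remaining modes are functions of a few interval products $s_i\cdots s_j$. One layer can lengthen these intervals only by a limited factor, so $L$ layers do not reach the full product. The proof is in Appendix A.

From now on we fix
$$\zeta=\frac1{qB},\qquad R=\lfloor\varepsilon^{-1/100}\rfloor=q^{\Theta(\log\log q)},\qquad m=R^3 .$$

### 3.2 aNBK

Noisy training equilibrates to the posterior $p_N(d\theta)\propto e^{-N\beta\gamma^2\mathcal L(\theta)}\,\Pi(d\theta)$.

**Theorem 2.** *Let $1/q\le\sigma\le1$. There are $\gamma,\beta\in[q^{-C},q^C]$ such that, for every $P\ge1$ and every training set (1), with posterior probability tending to one:*

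1. *the test error $\mathbb E(y-f)^2$ is at most $C/q^2$;*
2. *the kernels are not $\eta_0$-invariant under the gauge group.*

*In particular, the kernels do not converge in probability to a deterministic limit.*

*Proof sketch.* The posterior concentrates on networks that fit the data at a norm close to that of the teacher. Such networks barely react to the tags, so they generalize. By Theorem 1 they cannot have invariant kernels. The proof is in Appendix B.

### 3.3 aNTK

Gradient flow with weight decay $\lambda\ge0$ is
$$\dot\theta=-\gamma^2\nabla\mathcal L-\lambda\theta,\qquad\theta(0)\sim\Pi.\tag{2}$$
A solution is an absolutely continuous curve satisfying (2) almost everywhere. At a kink, backpropagation may use any slope in $[1-\sigma,1]$.

For $P\le R$, the vectors $z_1,\dots,z_P$ are orthogonal with probability at least $1-1/R$. In that case let $G$ be generated by the gauge group, the flip and the permutations of the $z_\mu$. It acts transitively on (1), and $y(gx)=\chi(g)y(x)$ for a sign character $\chi$. Call a network *$\eta$-symmetric* if its kernels are $\eta$-invariant under $G$ and $|f(gx)-\chi(g)f(x)|\le\eta$ on $\mathcal X$.

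**Theorem 3.** *Let $0<\sigma\le1/\log q$ and $P\le R$, with orthogonal $z_\mu$. For every $\gamma>0$, $\lambda\ge0$ and $T<\infty$ there is $\eta>0$ such that the following holds with probability tending to one as $N\to\infty$. If a solution of (2) is $\eta$-symmetric throughout $[0,t]$, with $t\le T$, then its test error at time $t$ is at least $1-2/R$.*

We say that (2) has a *deterministic infinite-width limit* if its kernels and outputs converge in probability to nonrandom functions, uniformly on bounded time intervals. If solutions are not unique, they are to be selected by a rule that respects $G$. Such a limit is what DMFT asserts, and the aNTK predictor is its value as $t\to\infty$.

**Corollary 4.** *Let $0<\sigma\le1/\log q$ and $P\le R$. With probability at least $1-1/R$ over the sample, the following holds for all $\gamma>0$ and $\lambda\ge0$. Any deterministic infinite-width limit of (2) has test error at least $1-2/R$ at all times, and so does each of its limit points as $t\to\infty$.*

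*Proof.* For $g\in G$, the map $(W_0,W_L)\mapsto(W_0g,\chi(g)W_L)$ is an isometry that preserves $\Pi$ and $\mathcal L$. A deterministic limit is therefore exactly symmetric. So the hypothesis of Theorem 3 holds with probability tending to one, for every $T$. ∎

*Proof sketch of Theorem 3.* Symmetry makes the residual proportional to $y$. By homogeneity, the flow is then a rescaled and time-changed gradient ascent on $\langle yF\rangle$, for all $\gamma$ and $\lambda$. The tags offer a linear route to the training labels, of strength $\zeta/\sqrt P$. We show that the normalized margin reaches a constant fraction of this value and never falls below it. The norm therefore never becomes large enough, relative to the output, to overcome Theorem 1. The proof is in Appendix C.

## 4. Discussion

The order of limits can change the sample complexity of a deep feature-learning network by a superpolynomial factor, and no tuning of gradient flow removes the gap. The cheap solution of our task expands a matrix product in coordinates, which requires choosing a basis at every link. The posterior makes that choice spontaneously. A deterministic kernel cannot make it, so on this task a solver that imposes the symmetry of the data misses the kernels of the posterior.

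The results have clear limits:

- The task is constructed, the constants are large, and the symmetry must be exact, which is why we use full augmentation.
- The gap is superpolynomial in $q$. It is not superpolynomial in the input dimension, which includes the $R^3$ tag coordinates.
- Theorems 1 and 2 include ReLU, but Theorem 3 needs a weak nonlinearity.
- We do not prove that the continuous-time DMFT limit exists. Theorem 3 is the unconditional statement behind Corollary 4.

A finite network may break the symmetry after a time that diverges with its width. Whether it then finds the cheap solution is open.

---

## A. Networks with invariant kernels

We use three standard facts about vectors with independent $\mathcal N(0,1/N)$ entries.

- **(G1)** A $\Lambda$-Lipschitz function has variance at most $\Lambda^2/N$. It deviates from its mean by more than $u$ with probability at most $2e^{-Nu^2/2\Lambda^2}$.
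- **(G2)** If $\Pi(E)\ge1/2$, then $\Pi(\operatorname{dist}(\theta,E)>r)\le e^{-Nr^2/2}$.
- **(G3)** If $E=-E$, then $\Pi(\theta_*+E)\ge e^{-N|\theta_*|^2/2}\Pi(E)$.

Write $\theta_0=(A_0,\dots,A_L)$. We include in $\mathcal G_N$ the condition $\|A_\ell\|_{\rm op}\le3$ for all $\ell$, whose probability tends to one.

We also use $|\Gamma|\le q^3$ and Frobenius' theorem that every nontrivial irreducible representation of $\Gamma$ has dimension at least $(q-1)/2$.

### A.1 Short, long and white functions

In this appendix $\|\cdot\|$ is the $L^2$ norm for the uniform measure on all of $\Gamma^n$.

Let $E_i$ average over $s_i$. For $i<n$, let $Q_i$ average over the $i$-th factor of the gauge group. These are commuting orthogonal projections, and they commute with the gauge action. Let $H_{U,S}$ be the joint eigenspace on which $Q_i=0$ exactly for $i\in U$, and $E_i=0$ exactly for $i\in S$.

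The set $U$ cuts $\{1,\dots,n\}$ into $|U|+1$ intervals. A function in $H_{U,S}$ depends only on the ordered products $s_I$ over these intervals. On such functions, $E_i$ with $i\in I$ averages over $s_I$. So if $H_{U,S}\ne0$, then $S$ is a union of these intervals, and the function depends only on the variables in $S$.

For integers $k\ge2$ and $\tau\ge1$, split $L^2(\Gamma^n)$ into three orthogonal parts.

- The **white** part is the sum of the $H_{U,S}$ with $|U|>k$.
- The **short** part $\mathcal S_{k,\tau}$ is the sum of those with $|U|\le k$ in which every interval contained in $S$ has length at most $\tau$.
- The **long** part is the rest. Its projection is $\mathsf P_{k,\tau}$.

Every irreducible gauge representation in the white part has dimension at least $((q-1)/2)^k$. The short and long parts have total dimension at most $(n+1)^k|\Gamma|^{k+1}\le q^{7k}$. Summing over $U$ with Cauchy–Schwarz gives $\|p\|_\infty\le q^{7k/2}\|p\|$ for short $p$.

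Constants and functions of one variable are short. If $\tau<n$, mean-zero functions of the total product are long.

### A.2 One layer lengthens intervals by a bounded factor

**Lemma A.1** (Gowers–Viola, Derksen–Viola). *Let $K\ge2$, and let $b_j^0,b_j^1$, $j\le K$, be independent and uniform in $\Gamma$. Let $\nu$ be the law of $(b_1^{\omega_1}\cdots b_K^{\omega_K})_{\omega\in\{0,1\}^K}$. If $\pi$ is an irreducible unitary representation of $\Gamma^{2^K}$ that is nontrivial on every factor, then*
$$\big\|(\mathbb E_\nu\pi)^{60^{5K}}\big\|_{\rm op}\le q^{-6\cdot2^K}.$$

*Proof.* Let $w(\pi)$ count the nontrivial factors of $\pi$. Call a law *$j$-good* if $\|\mathbb E\pi\|_{\rm op}\le q^{-6w(\pi)}$ whenever $1\le w(\pi)\le j$.

Among two or three distinct strings $\omega$, one has a bit that the others do not share. Its coordinate is then uniform and independent of the others. Thus any three coordinates of $\nu$ are independent and uniform, and $\nu$ is $3$-good.

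Suppose a law is $j$-good. By Fourier inversion, its density on any $j$ coordinates is at most $(1+|\Gamma|q^{-6})^j\le2^j$. For $j<w\le4j/3$, its density on $w$ coordinates is therefore at most $2^j|\Gamma|^{w-j}\le(2q^{3/4})^w$. For $w(\pi)=w$, Plancherel's formula gives
$$\|\mathbb E\pi\|_{\rm op}^2\le\frac{(2q^{3/4})^w}{\dim\pi}\le q^{-w/5}.$$
So the $60$-fold convolution of the law is $\lfloor4j/3\rfloor$-good. Since $\lfloor4j/3\rfloor\ge7j/6$ for $j\ge3$, we reach $j\ge2^K$ within $5K$ repetitions. ∎

**Lemma A.2.** *There is an absolute integer $C_0$ such that, for real $p\in\mathcal S_{k,\tau}$, $k'\le k$ and $\tau'=C_0^k\tau$,*
$$\|\mathsf P_{k',\tau'}\phi(p)\|\le q^{-k}\|p\|,\qquad\|\mathsf P_{k',\tau'}\phi(p)^2\|\le q^{-k}\|p\|^2 .$$

*Proof.* Let $I$ be an interval longer than $\tau'$, and let $\rho$ be a nontrivial irreducible representation of $\Gamma$. We first show that, for any fixed values of the variables outside $I$,
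$$|\mathbb E\,e^{ip}\rho(s_I)_{ab}|\le q^{-30k}.\tag{3}$$

Put $K=2k+3$ and $D=5k\cdot60^{5K}$. For large $C_0$, the interval $I$ begins with $DK$ consecutive blocks of length $\tau$. Fix all other variables, and color the blocks cyclically with $K$ colors.

Each component of $p$ in a space $H_{U,S}$ meets at most $2(k+1)$ blocks, so it misses a color. Hence $e^{ip}$ is a product of $K$ unimodular functions, the $j$-th of which does not depend on color $j$.

Apply Cauchy–Schwarz once for each color. This removes these functions and creates two independent copies of each color. It bounds the $2^K$-th power of the modulus of the conditional average by a matrix element of $(\mathbb E_\nu\pi)^D$ between unit vectors. Here $\pi$ is an outer tensor product of $2^K$ copies of $\rho$ or $\bar\rho$. Lemma A.1 gives (3).

For each $U$, the functions $\prod_I\sqrt{\dim\rho_I}\,\rho_I(s_I)_{a_Ib_I}$ form an orthonormal basis for the functions of the interval products. The long spaces with this $U$ lie in the span of the basis elements that have a nontrivial $\rho_I$ on an interval longer than $\tau'$. By (3), the coefficient of $e^{ip}$ on such an element is at most $|\Gamma|^{(k+1)/4}q^{-30k}$. There are at most $q^{7k}$ elements in all, so
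$$\|\mathsf P_{k',\tau'}e^{ip}\|\le q^{-25k}.$$

On $[-1,1]$, both $\phi$ and $\phi^2$ agree with compactly supported Lipschitz functions whose Fourier transforms have $L^1$ norm at most an absolute constant. Apply the last bound to real multiples of $p/\|p\|_\infty$ and integrate. Homogeneity and $\|p\|_\infty\le q^{7k/2}\|p\|$ finish the proof. ∎

### A.3 Proof of Theorem 1

Divide every weight matrix by $r$. By homogeneity it suffices to treat
$$W_\ell=\alpha A_\ell+D_\ell,\qquad\alpha\in[0,1],\quad|D_\ell|\le1.\tag{4}$$
All features then satisfy $|a^\ell(x)|\le C$. Fix the tag. A union bound over tags costs a factor independent of $N$.

Set $k_\ell=10^{L-\ell}k$, $\tau_0=1$ and $\tau_{\ell+1}=C_0^{k_\ell}\tau_\ell$. Choose $k=\lfloor c\log n\rfloor$ with $c$ so small that $2(k_0+1)\tau_L<n$. Write $\mathsf P_\ell=\mathsf P_{k_\ell,\tau_\ell}$.

We prove the following by induction on $\ell$, with $\epsilon_\ell=q^{-c_\ell k}$ and $c_\ell>0$.

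> With probability tending to one, every network (4) whose kernels below layer $\ell$ are $\eta_0$-invariant satisfies
> $$\|\mathsf P_\ell a^\ell\|\le\epsilon_\ell,\qquad\big|\,\|1_Ea^\ell\|^2-\Pr(E)\|a^\ell\|^2\big|\le\epsilon_\ell\tag{5}$$
> for all sets $E\subset\Gamma^n$ determined by the total product.

For $\ell=0$ both left sides vanish. For the inductive step, condition on $A_0,\dots,A_{\ell-1}$. Write $A=A_\ell$, $\mu=q^{-0.45k_\ell}$ and $\delta=\mu^{1/4}$.

**Step 1: a net.** Let $a$ be a feature map with $\|a\|\le C$. Its second-moment matrix has at most $C/\delta^2$ eigenvalues above $\delta^2$. If $|D|\le1$, the other eigendirections contribute at most $\delta$ to $\|Da\|$. So $\{Da:|D|\le1\}$ has a $2\delta$-net of size $(C/\delta)^{CN/\delta^2}$.

Iterating over the layers, the possible maps $a^\ell$ have a $\delta$-net of size $e^{CN\delta^{-3}}$. The same holds for the subfamily whose kernels through layer $\ell$ are $\eta_0$-invariant. Choose a net inside that subfamily, independently of $A$.

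Move each net point by at most $\delta$, pointwise, so that its kernel becomes exactly invariant. For $\ell=0$ no move is needed. For $\ell\ge1$ and $N\ge|\Gamma|^n$, write the feature matrix as an isometry times $\Phi^{1/2}$, and replace $\Phi$ by its group average. By continuity of the square root, the move is at most $\delta$ if $\eta_0$ is small.

**Step 2: the white part.** Fix a net point, and decompose it as $a=a_{\rm s}+a_{\rm l}+a_{\rm w}$ into short, long and white parts at the scale $(k_\ell,\tau_\ell)$. Its kernel operator commutes with the gauge group, and hence with every $Q_i$. This has two consequences.

First, the vectors $a_{\rm w}(s)$ are orthogonal in feature space to all the vectors $a_{\rm s}(s')$ and $a_{\rm l}(s')$.

Second, each eigenvalue on the white part has multiplicity at least $((q-1)/2)^{k_\ell}$, while the trace is at most $C$. Hence
$$\|Ma_{\rm w}\|\le\mu|M|\quad\text{for every matrix }M.\tag{6}$$

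We next show that $|a_{\rm w}(s)|$ is nearly constant. The function $|a|^2$ is invariant, so it is a function of the total product. By (5) it is within $C(\epsilon_\ell+\delta)$ of its mean in $L^1$.

The function $|a_{\rm s}|^2$ is also invariant. It is a sum of functions of at most $2(k_\ell+1)\tau_\ell<n$ variables, each independent of the total product. So it is constant.

Finally, $|a|^2=|a_{\rm w}|^2+|a_{\rm s}+a_{\rm l}|^2$ and $\|a_{\rm l}\|\le\epsilon_\ell+\delta$. It follows that, for some constant $v\in[0,C]$,
$$\big\|\,|a_{\rm w}|-v\,\big\|\le C\sqrt{\epsilon_\ell+\delta}.\tag{7}$$

**Step 3: the white part acts as fresh noise.** By Step 1 and (6), every admissible $a^{\ell+1}$ is within $C(\epsilon_\ell+\delta)$ of one of $e^{CN\delta^{-3}}$ maps
$$\tilde a=\phi(p+\alpha Aa_{\rm w}),\qquad p=\alpha Aa_{\rm s}+Da_{\rm s}.$$
Here $(a,\alpha,D)$ ranges over a list that does not depend on $A$. Every coordinate $p_i$ is short, and we may assume $\|p\|\le C$.

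Condition on $Aa_{\rm s}$, which is independent of $Aa_{\rm w}$ by Step 2. By (6), both $\|\mathsf P_{\ell+1}\tilde a\|$ and $\|1_E\tilde a\|$ are $\mu$-Lipschitz in the remaining Gaussian variables. Apply (G1) and a union bound over the list and the sets $E$. With probability tending to one, all these quantities are within $C\mu\delta^{-3/2}\le C\delta$ of their conditional root mean squares.

**Step 4: the conditional moments.** By (G1) and (6), each coefficient of $\tilde a_i$ in an orthonormal basis has variance at most $\mu^2/N$. Therefore
$$\mathbb E\|\mathsf P_{\ell+1}\tilde a\|^2\le\|\mathsf P_{\ell+1}\mathbb E\tilde a\|^2+q^{7k_{\ell+1}}\mu^2,$$
and the last term equals $q^{-k_\ell/5}$.

For each $s$, the variable $\tilde a_i(s)$ has the law of $\phi\big(p_i(s)+\alpha|a_{\rm w}(s)|\xi/\sqrt N\big)$, with $\xi$ standard normal. Replace $|a_{\rm w}(s)|$ by $v$. By (7), this changes $\mathbb E\tilde a$ in $L^2$, and $\mathbb E|\tilde a|^2$ in $L^1$, by at most $C\sqrt{\epsilon_\ell+\delta}$.

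For fixed $\xi$, the function $p_i+\alpha v\xi/\sqrt N$ is short. Apply Lemma A.2, sum over $i$ and average over $\xi$. After the replacement, the long parts of $\mathbb E\tilde a$ and $\mathbb E|\tilde a|^2$ have norm at most $Cq^{-k_\ell}$.

Since $1_E-\Pr(E)$ is long, both parts of (5) hold at layer $\ell+1$ with the bound $C(\sqrt{\epsilon_\ell+\delta}+q^{-k_\ell/10})$. This completes the induction.

**Conclusion.** The average $\mathbb E_s\,ya^\ell$ is the $L^2(\Gamma^n)$ pairing of $a^\ell$ with
$$Y=\tfrac{|\Gamma|}2\big(1_{s_1\cdots s_n=I}-1_{s_1\cdots s_n=-I}\big).$$
This function is long, and $\|Y\|\le q^{3/2}$. Since $k$ is of order $\log\log q$ and $|W_L|\le4$, the theorem follows. ∎

## B. The Bayesian posterior

**Lemma B.1.** *There is $B=q^C$ such that, for every $\sigma\in[1/q,1]$, some network with $L$ hidden layers, width at most $B$ and $\prod_\ell|W_\ell|\le B$ ignores the tag and has $F=y$ on the data distribution.*

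*Proof.* Modulo $q$, the label is the $(1,1)$ entry of $s_1\cdots s_n$. This entry is a sum of $2^{n-1}\le q$ monomials, each containing one entry of every $s_i$.

Assign to each nonzero field element its discrete logarithm in $\{0,\dots,q-2\}$, and assign $nq$ to zero. A monomial is determined by the sum of the values assigned to its factors. That sum is an integer in $[0,n^2q]$ and is linear in the one-hot input. The constant $1$ is also linear in the input.

Any function on $\{0,\dots,M\}$ is a combination of $1$ and the functions $\max(u-j,0)$, $0\le j<M$, with coefficients at most four times its supremum. So one ReLU layer computes the representatives in $\{0,\dots,q-1\}$ of all the monomials. A second layer computes $y$ from their sum, and further layers pass on its positive and negative parts. All widths and weights are polynomial in $q$.

To pass from ReLU to $\phi$, use
$$\max(h,0)=\frac{\phi(h)+(1-\sigma)\phi(-h)}{\sigma(2-\sigma)}.\qquad∎$$

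**Proof of Theorem 2.** Put $r=qB$ and $\gamma=r^\kappa/B$, and define $\beta$ by $\beta\gamma^2=q^2r^2$. Rescale the network of Lemma B.1 and pad it with zeros. This gives $\theta_*$ with $F=\gamma y$ and all $|W_\ell|\le r$.

Let $E$ be the set of parameters whose matrices all have operator norm at most $3$. On $\theta_*+E$ we have $|f-y|\le Cr^L/\gamma=C/q$. By (G3), the normalizing constant of the posterior is at least $e^{-CNr^2}$. Together with (G2), this shows that with posterior probability tending to one,
$$\mathcal L\le C/q^2,\qquad\operatorname{dist}(\theta,\mathcal G_N)\le Cr.$$

On this event $f$ is Lipschitz in $x$ with constant $Cr^\kappa/\gamma=CB$. Changing the tag therefore changes $f$ by at most $CB\zeta=C/q$. The signal has the same distribution in (1) as at test time, so the test error is at most $C/q^2$.

If the kernels were $\eta_0$-invariant, Theorem 1 would give $|\mathbb E\,yf|\le CB\varepsilon$. This contradicts the small test error.

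Finally, gauge transformations act by permuting the columns of $W_0$, and they preserve the posterior. A deterministic limit of the kernels would thus be invariant, which we have excluded. ∎

## C. Gradient flow with weight decay

Fix $\gamma,\lambda,T$. We work on a time interval on which the solution is $\eta$-symmetric, and on events of probability tending to one. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly on this interval, as $N\to\infty$ and then $\eta\to0$.

Put $\zeta_P=\zeta/\sqrt P$, so that $\zeta_P\ge R^{-3/2}$.

The chain rule holds almost everywhere along absolutely continuous curves, for any choice of slopes at kinks. Indeed, a preactivation has zero derivative almost everywhere on its zero set.

### C.1 Reduction to gradient ascent

Let $u=e^{\lambda t}\theta$ and $w(t)=e^{-\kappa\lambda t}/\gamma$. By homogeneity,
$$f=wF(u),\qquad\dot u=\gamma e^{-(L-1)\lambda t}\big\langle(y-f)\nabla F(u)\big\rangle .$$

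The quantity $-\langle yF(u)\rangle+\frac w2\langle F(u)^2\rangle$ starts at $o(1)$, is at least $-1/(2w)$, and has derivative at most $-|\dot u|^2/\gamma$. So $|u-\theta_0|$ is bounded on $[0,T]$, uniformly in $N$. The gradients $\nabla F(u)$ are then bounded as well.

Write $M=\langle yF(u)\rangle$ and $J=\langle y\nabla F(u)\rangle$. Since $G$ is transitive, $f=wMy+o(1)$ on the training set. Hence
$$\dot u=\omega J+o(1),\qquad\dot M=\omega|J|^2+o(1),\qquad\omega=\gamma e^{-(L-1)\lambda t}(1-wM).$$
Whenever $wM\ge1$, its derivative is at most $o(1)$. So $wM\le1+o(1)$, and we may replace $\omega$ by its positive part $\omega_+$.

Define
$$\varrho(t)=\int_0^t\omega_+|J|,\qquad V(t)=\int_0^t\omega_+|J|^2,\qquad r=2+\varrho .$$
Then
$$|u-\theta_0|\le\varrho+o(1),\qquad M=V+o(1),\qquad\dot V=|J|\dot\varrho,\qquad wV\le1+o(1).\tag{8}$$

### C.2 The linear route through the tags

Let $W_\ell$ now denote the matrices of $u$. Define the forward and backward vectors of the linear network by
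$$b^0=P^{-1/2}\sum_\mu(0,z_\mu),\qquad b^{\ell+1}=W_\ell b^\ell,\qquad v^{L+1}=1,\qquad v^\ell=W_\ell^\top v^{\ell+1}.$$
The number $H=v^\ell\cdot b^\ell$ does not depend on $\ell$.

**Lemma C.1.** *There is $\nu_q$, tending to zero as $q\to\infty$ and independent of $\sigma,P,\gamma,\lambda,T$, such that for small $\eta$ and large $N$,*
$$|M-\zeta_PH|\le\nu_q\zeta_Pr^\kappa,\qquad|J|\ge\zeta_P\Big(\max_{0\le\ell\le L}|v^{\ell+1}||b^\ell|-\nu_qr^L\Big).$$

*Proof.* Divide all matrices by $r$, so that they have the form (4).

**Step 1: a random network with biases.** For $\alpha\in[0,1]$ and biases $d^1,\dots,d^L\in\mathbb R^N$ of norm at most $C$, define
$$\tilde h^1_{\mu,\pm}=d^1\pm\alpha\zeta A_0(0,z_\mu),\qquad\tilde h^{\ell+1}_{\mu,\pm}=d^{\ell+1}+\alpha A_\ell\phi(\tilde h^\ell_{\mu,\pm}).$$
Let $\psi$ be either $\phi$ or $h\mapsto\max(-h,0)$, and let $\Lambda=C\sqrt{\log R}$. We claim that, uniformly in $\alpha$ and the biases,
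$$\Big|\frac1P\sum_\mu\big[\psi(\tilde h^\ell_{\mu,+})-\psi(\tilde h^\ell_{\mu,-})\big]\Big|\le\Lambda\zeta_P.\tag{9}$$

Condition on $A_1,\dots,A_L$, fix $(\alpha,d)$, and pair the vector in (9) with a fixed unit vector. The result is an odd, $C\zeta_P$-Lipschitz function of the independent Gaussian vectors $A_0(0,z_\mu)$. By (G1), it exceeds $\Lambda\zeta_P/4$ with probability at most $2e^{-cN\Lambda^2}$.

Take a union bound over a $\frac12$-net of unit vectors and a $\zeta_P$-net of $(\alpha,d)$. Together these have at most $(C/\zeta_P)^{CN}$ points. The vector in (9) is $C$-Lipschitz in $(\alpha,d)$, so (9) follows.

**Step 2: comparison with the trained network.** Fix a signal $s$. Let $h^\ell_{\mu,\pm}$ and $a^\ell_{\mu,\pm}$ be evaluated at $(s,\pm z_\mu)$, and let $\bar a^\ell_\pm$ be the average over $\mu$.

The vectors $a^\ell_{\mu,+}-\bar a^\ell_+$ have norm at most $C\zeta$ and sum to zero. Their Gram matrix is permutation invariant up to $o(1)$, so its operator norm is at most $C\zeta^2$. The same holds for the other sign. Hence
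$$\frac1P\sum_\mu|D_\ell(a^\ell_{\mu,\pm}-\bar a^\ell_\pm)|^2\le C\zeta_P^2 .$$

Choose $d^1=W_0x(s,0)$ and $d^{\ell+1}=D_\ell\bar a^\ell_+$. Let $e_\ell$ be the root mean square over $\mu$ of $|h^\ell_{\mu,\pm}-\tilde h^\ell_{\mu,\pm}|$, maximized over the sign. Then $e_1\le\zeta_P$ and
$$|\bar a^\ell_+-\bar a^\ell_-|\le2e_\ell+\Lambda\zeta_P,\qquad e_{\ell+1}\le3e_\ell+C\zeta_P+|\bar a^\ell_+-\bar a^\ell_-|.$$
So $e_\ell\le C\Lambda\zeta_P$, and (9) holds for the true preactivations with $C\Lambda$ in place of $\Lambda$.

Now use $\phi(h)=h+\sigma\max(-h,0)$ and $\frac12(\bar a^0_+-\bar a^0_-)=\zeta_Pb^0$. By induction on $\ell$,
$$\big|\tfrac12(\bar a^\ell_+-\bar a^\ell_-)-\zeta_Pb^\ell\big|\le C\sigma\Lambda\zeta_P .$$

**Step 3: label correlations.** By (1),
$$\langle ya^\ell\rangle=\mathbb E_s\,\tfrac12(\bar a^\ell_+-\bar a^\ell_-)+\mathbb E_s\,y(s)\tfrac12(\bar a^\ell_++\bar a^\ell_-).$$
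Theorem 1 bounds the second term by $\varepsilon$. Therefore
$$|\langle ya^\ell\rangle-\zeta_Pb^\ell|\le(C\sigma\Lambda+\varepsilon/\zeta_P)\,\zeta_P.\tag{10}$$
The prefactor tends to zero, because $\sigma\le1/\log q$, $\Lambda=O(\sqrt{\log q\log\log q})$ and $\varepsilon\le R^{-100}$. Applying $W_L$ gives the first assertion.

**Step 4: gradients.** The $\ell$-th block of $J$ is $J_\ell=\langle y\,g^{\ell+1}(a^\ell)^\top\rangle$, where $g^{\ell+1}=\partial F/\partial h^{\ell+1}$ and $g^{L+1}=1$. All slopes lie in $[1-\sigma,1]$, so $|g^{\ell+1}-v^{\ell+1}|\le C\sigma$.

Put $a_y=\langle ya^\ell\rangle$. The function $x\mapsto a^\ell(x)\cdot a_y$ is the kernel applied to $y$. By invariance and transitivity, it equals $y(x)|a_y|^2+o(1)$ on the training set. Hence $J_\ell a_y=|a_y|^2\langle g^{\ell+1}\rangle+o(1)$, which gives
$$|J_\ell|\ge|a_y|\,|\langle g^{\ell+1}\rangle|-o(1).$$
With (10), this is the second assertion. ∎

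### C.3 The normalized margin never degrades

**Lemma C.2.** *$V\ge c\,\zeta_P\min(\varrho,1)\,r^\kappa$.*

*Proof.* At initialization $|v^1|=1+o(1)$, and $|b^0|=1$ always. By Lemma C.1, there is a constant $c_1>0$ such that $|J|\ge\zeta_P/2$ while $\varrho\le c_1$. On that range, (8) gives $V\ge\zeta_P\varrho/2$.

For larger $\varrho$, we use
$$\prod_{\ell=0}^L|v^{\ell+1}||b^\ell|=\prod_{\ell=1}^L|v^\ell||b^\ell|\ge|H|^L .$$
So the maximum in Lemma C.1 is at least $|H|^{L/\kappa}$.

Put $X=(V/\zeta_P)^{1/\kappa}$. Choose a constant $c_2\le1/(2\kappa)$ such that $X\ge2c_2r$ when $\varrho=c_1$. As long as $X\ge c_2r$, Lemma C.1 gives $H\ge X^\kappa-2\nu_qr^\kappa$. For large $q$ it then gives $|J|\ge\zeta_PX^L/2$. Consequently
$$\dot X=\frac{|J|\dot\varrho}{\kappa\zeta_PX^L}\ge\frac{\dot r}{2\kappa}\ge c_2\dot r .$$
Thus $X-c_2r$ is nondecreasing and stays positive. ∎

### C.4 Proof of Theorem 3

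Let $Z(u)=\mathbb E\,yF(u)$ be the correlation under the test distribution. We claim that
$$|Z(u)|\le C\varepsilon^{1/12}\min(\varrho,1)\,r^\kappa+o(1).\tag{11}$$
For $\varrho\ge\sqrt\varepsilon$, this follows from Theorem 1.

The range $\varrho<\sqrt\varepsilon$ is the lazy regime. Here we use the standard description of a random network on finitely many inputs (Yang, 2020). After multiplication by $\sqrt N$, the coordinates of the preactivations have nondegenerate Gaussian limiting empirical laws, and those of the backpropagated vectors have bounded empirical fourth moments. The tangent kernel converges to a bounded function of the inner products of the inputs.

For a fixed tag, the limiting tangent kernel depends only on the set $\{i:s_i=s_i'\}$. By inclusion–exclusion it equals $\sum_Sc_S\,1\{s_i=s'_i\text{ for all }i\in S\}$, with $|c_S|\le C2^n$. The function $Y$ of Appendix A is orthogonal to every function that misses a variable, so only the full set $S$ contributes to the quadratic form at $Y$. Averaging over tags,
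$$|\nabla Z(\theta_0)|^2\le C2^n|\Gamma|^{1-n}+o(1)\le\varepsilon^2 .$$

Next we control the gradient near $\theta_0$, following Allen-Zhu, Li & Song (2019). Within distance $\delta=2\sqrt\varepsilon$, each preactivation vector moves by at most $C\delta$. A slope can change only if the rescaled preactivation starts within $\delta^{2/3}$ of zero, or moves by at least $\delta^{2/3}$. This concerns a fraction at most $C\delta^{2/3}$ of the neurons.

By the fourth-moment bound and a backward induction over the layers, $\nabla F$ changes by at most $C\delta^{1/6}\le C\varepsilon^{1/12}$. Integrating along the segment from $\theta_0$ to $u$, and using $Z(\theta_0)=o(1)$, proves (11).

Combining (11), Lemma C.2 and (8),
$$|\mathbb E\,yf|=w|Z(u)|\le\frac{C\varepsilon^{1/12}}{\zeta_P}\,wV+o(1)\le CR^{3/2-100/12}+o(1).$$
For small $\eta$ and large $N$, this is at most $1/R$. Hence $\mathbb E(y-f)^2\ge1-2\,\mathbb E\,yf\ge1-2/R$. ∎
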